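\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\kmin}{k_{\min}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\rs}{\rho_{SR}}

\title{Short proofs for optimized Schwarz methods in two-material composites
with thermal contact resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imperfect contact between two conductors causes a temperature jump equal to the
heat flux times a thermal contact resistance $R_c>0$. Zhang, Zhang, Wang and Xu
introduced an optimized Schwarz method for this problem. We give simpler proofs
of their convergence theorem for the standard Robin condition and of their
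optimization theorem for the scaled Robin condition. For two bounded Lipschitz
subdomains with Dirichlet data on the outer boundary, one difference of squares
shows that the standard Robin iteration converges geometrically in $H^1$ for all
parameters $0<p<2/R_c$. Their energy estimate required $p<1/R_c$ and gave no
rate. For two half-planes with constant coefficients, we observe that the scaled
Robin convergence factor increases with the interval between the frequency and
the parameter. This solves the min-max problem without derivatives, and the
implicit function theorem then gives the mesh-independent asymptotics without an
ansatz.
\end{abstract}

\section{Introduction}

The layers of a composite rarely touch perfectly. Heat crossing an interface
meets a thermal contact resistance (TCR), so the flux is continuous but the
temperature is not. Domain decomposition suits such problems, since each
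material can be handled by its own solver.

For perfect contact, Lions \cite{Lions} proved by an energy argument that
nonoverlapping subdomain iterations with Robin conditions converge. At the
continuous level their convergence factor tends to one at high frequencies; see,
for example, \cite{CXZ}. Optimized Schwarz methods (OSMs) choose the Robin
parameters by minimizing this factor over the frequencies of the mesh
\cite{Gander}. Gander and Dubois \cite{GD} and Gander and Vanzan \cite{GV} solved
such min-max problems for heterogeneous media by equioscillation. For solutions
that jump, Quarteroni, Veneziani and Zunino \cite{QVZ} obtained mesh-independent
convergence of a subdomain iteration across a permeable membrane, and Jia, Sheng
and Yuan \cite{JSY} proved convergence of an alternating Robin iteration for
imperfect interfaces.

Zhang, Zhang, Wang and Xu \cite{ZZWX} formulated the OSM with TCR and free
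transmission parameters. Their paper has two principal results. The first is
$H^1$ convergence of the standard Robin method for $0<p<1/R_c$
\cite[Theorem~2.1]{ZZWX}. Its proof expands a pseudo-energy, estimates cross
terms from two successive iterates, sums a series, and identifies the limit by
inverting an operator matrix. The second is the optimization of the scaled Robin
condition, with a mesh-independent rate \cite[Theorems~3.5--3.7]{ZZWX}. Its proof
differentiates the convergence factor in both variables and derives the
asymptotics from an ansatz. We know of no shorter proofs of these results in the
literature. We reprove both, using no lemma of \cite{ZZWX}, and obtain the
following.

\begin{enumerate}
\item On two bounded Lipschitz subdomains with Dirichlet outer data, the standard
Robin method converges geometrically for $0<p<2/R_c$
(Theorem~\ref{thm:standard}). The proof is one identity and one application of
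the Cauchy--Schwarz inequality.
\item If both subdomains have a Dirichlet part, the same calculation gives
convergence for two positive constant parameters with
$|1/p_1-1/p_2|\le R_c<1/p_1+1/p_2$. For any other positive pair there is a
one-dimensional counterexample (Theorem~\ref{thm:two}). This answers, for
constant parameters, the question in \cite[Remark~2.2]{ZZWX}.
\item On two half-planes with constant coefficients, the convergence and the
optimization of the scaled Robin method follow from a single monotonicity
property (Lemma~\ref{lem:nested} and Theorems~\ref{thm:opt}--\ref{thm:closed}).
\end{enumerate}

Comparing the norms of incoming and outgoing Robin data is the classical device
of Lions \cite{Lions} and Despr\'es \cite{Despres}. It has also been used for the
Stokes--Darcy coupling \cite{DQV}. Our observation is that the TCR adds the $L^2$
norm of the flux to the dissipated energy, and that this term turns the classical
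estimate into a strict contraction. The mechanism is familiar from splitting
methods with a strongly monotone Lipschitz operator \cite{LM}; see \cite{EH} for
the link between splitting and Robin iterations. We do not need that theory.

Section~\ref{sec:model} presents the model, the algorithm and the convergence
proofs. Section~\ref{sec:scaled} treats the scaled Robin condition, and
Section~\ref{sec:concl} concludes.

\section{Model problem and algorithm}\label{sec:model}

\subsection{Model problem}

Let $\Omega_1,\Omega_2\subset\mathbb R^d$ be disjoint, bounded, connected
Lipschitz domains. Their interface $\Gamma=\partial\Omega_1\cap\partial\Omega_2$
has positive surface measure (it is a point if $d=1$), and so does at least one
of the outer boundaries $\Sigma_i=\partial\Omega_i\setminus\Gamma$. Throughout,
$i\in\{1,2\}$ and $j=3-i$. We consider
\begin{equation}\label{model}
-\nabla\cdot(\kappa_i\nabla T_i)+c_iT_i=f\ \text{ in }\Omega_i,\qquad
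T_i=g\ \text{ on }\Sigma_i,
\end{equation}
coupled through the outward fluxes $\Phi_i=\mathbf n_i\cdot\kappa_i\nabla T_i$ by
\begin{equation}\label{interface}
\Phi_1=-\Phi_2,\qquad T_1-T_2=R_c\Phi_2\qquad\text{on }\Gamma.
\end{equation}
Here $R_c>0$ is constant, $\kappa_i,c_i\in L^\infty(\Omega_i)$,
$\kappa_i\ge\kappa^0>0$, $c_i\ge0$, $f\in L^2$, and $g|_{\Sigma_i}$ is the trace
of a function in $H^1(\Omega_i)$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm
of $L^2(\Gamma)$, and put
\[
V_i=\{v\in H^1(\Omega_i):v=0\text{ on }\Sigma_i\},\qquad
a_i(u,v)=\int_{\Omega_i}(\kappa_i\nabla u\cdot\nabla v+c_iuv)\,dx.
\]
The trace and Poincar\'e--Friedrichs inequalities give two standard facts. First,
$a_i(v,v)+\|v\|^2$ is equivalent to $\|v\|_{H^1(\Omega_i)}^2$ on $V_i$. Second,
if $\Sigma_i$ has positive measure or $c_i$ has a positive lower bound, there is
a finite $\beta_i>0$ with
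\begin{equation}\label{trace}
\|v\|^2\le\beta_i\,a_i(v,v)\qquad(v\in V_i).
\end{equation}
We set $\beta_i=\infty$ if no such constant exists, as happens for an inclusion
with $c_i=0$. At least one $\beta_i$ is finite.

The weak form of \eqref{model} with flux $\Phi_i$ is
\begin{equation}\label{weak}
T_i=g\text{ on }\Sigma_i,\qquad
a_i(T_i,v)=\int_{\Omega_i}fv\,dx+\langle\Phi_i,v\rangle\quad(v\in V_i),
\end{equation}
and \eqref{interface} says that $\Phi_i=(T_j-T_i)/R_c$. In particular
$\Phi_i\in L^2(\Gamma)$. The quadratic form of the coupled problem is
$a_1(v_1,v_1)+a_2(v_2,v_2)+\|v_1-v_2\|^2/R_c$. It controls one trace by
\eqref{trace}, hence both, and so it is coercive. By the Lax--Milgram lemma the
problem has a unique solution.

\subsection{Optimized Schwarz method}

Fix constants $p_1,p_2>0$, denoted by $\mathcal T_{12},\mathcal T_{21}$ in
\cite{ZZWX}, and initial data $h_1^0,h_2^0\in L^2(\Gamma)$. For $n\ge1$, the OSM
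finds $T_i^n,\Phi_i^n$ satisfying \eqref{weak} and the first equation below, and
passes the data in the second equation to the neighbor:
\begin{equation}\label{osm}
\Phi_i^n+p_iT_i^n=h_i^{n-1},\qquad
h_j^n=(p_jR_c-1)\Phi_i^n+p_jT_i^n\qquad\text{on }\Gamma.
\end{equation}
Each step is a coercive Robin problem, and $\Phi_i^n,h_j^n\in L^2(\Gamma)$.

By \eqref{interface}, the exact solution is a fixed point of \eqref{osm}, with
$h_i=\Phi_i+p_iT_i$. The errors $e_i^n=T_i^n-T_i\in V_i$,
$\phi_i^n=\Phi_i^n-\Phi_i$ and $\eps_i^n=h_i^n-h_i$ therefore satisfy
\begin{equation}\label{error}
\eps_i^{n-1}=\phi_i^n+p_ie_i^n,\qquad
\eps_j^n=(p_jR_c-1)\phi_i^n+p_je_i^n,\qquad
\langle\phi_i^n,e_i^n\rangle=a_i(e_i^n,e_i^n).
\end{equation}
The last equation is the difference of the two instances of \eqref{weak}, tested
with $e_i^n$. It follows that
$a_i(e_i^n,e_i^n)+p_i\|e_i^n\|^2=\langle\eps_i^{n-1},e_i^n\rangle$, which gives
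the usual stability bound
\begin{equation}\label{stab}
\|e_i^n\|_{H^1(\Omega_i)}+\|\phi_i^n\|\le C\|\eps_i^{n-1}\|,
\end{equation}
with $C$ independent of $n$ and of the data. So it suffices to show that the
errors $\eps_i^n$ in the Robin data decay.

\subsection{Convergence via an energy identity}

The \emph{standard Robin} condition is the choice $p_1=p_2=p$. The next theorem
contains \cite[Theorem~2.1]{ZZWX}.

\begin{theorem}[Convergence of standard Robin]\label{thm:standard}
Let $p_1=p_2=p$ with $0<p<2/R_c$, and put
\[
\gamma_i=\Bigl(1-\frac{2pR_c(2-pR_c)}{2+p^2R_c\beta_i}\Bigr)^{1/2},
\]
with $\gamma_i=1$ if $\beta_i=\infty$. Then $\gamma_1\gamma_2<1$, and for all
$h_1^0,h_2^0\in L^2(\Gamma)$ and $n\ge1$,
\[
\|T_i^n-T_i\|_{H^1(\Omega_i)}+\|\Phi_i^n-\Phi_i\|
\le C(\gamma_1\gamma_2)^{\lfloor(n-1)/2\rfloor}
\bigl(\|\eps_1^0\|+\|\eps_2^0\|\bigr).
\]
In particular, the temperatures converge in $H^1$, the fluxes converge in
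$L^2(\Gamma)$, and the limits satisfy \eqref{interface}.
\end{theorem}

\begin{proof}
Write $e=e_i^n$ and $\phi=\phi_i^n$. By \eqref{error}, the difference of
$\eps_i^{n-1}$ and $\eps_j^n$ is $(2-pR_c)\phi$, and their sum is
$p(R_c\phi+2e)$. The inner product of these two functions is
\begin{equation}\label{identity}
\|\eps_i^{n-1}\|^2-\|\eps_j^n\|^2
=p(2-pR_c)\bigl(R_c\|\phi\|^2+2a_i(e,e)\bigr)\ge0.
\end{equation}
If $\beta_i<\infty$, then \eqref{trace} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\|\eps_i^{n-1}\|^2\le\Bigl(\|\phi\|+p\sqrt{\beta_ia_i(e,e)}\Bigr)^2
\le\Bigl(\frac1{R_c}+\frac{p^2\beta_i}2\Bigr)
\bigl(R_c\|\phi\|^2+2a_i(e,e)\bigr).
\end{equation}
Hence $\|\eps_j^n\|\le\gamma_i\|\eps_i^{n-1}\|$, whether $\beta_i$ is finite or
not. Two steps give $\|\eps_i^{n+1}\|\le\gamma_1\gamma_2\|\eps_i^{n-1}\|$, and
$\gamma_1\gamma_2<1$ because some $\beta_i$ is finite. Now apply \eqref{stab}.
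\end{proof}

\begin{remark}
The pseudo-energy of \cite{ZZWX} is $\|\phi\|^2+p^2\|e\|^2$. Using
$\|\phi+pe\|^2$ instead removes the cross term whose sign forces $p<1/R_c$.
Keeping the term $R_c\|\phi\|^2$ in \eqref{identity} gives the rate and makes the
summation over $n$ unnecessary.
\end{remark}

\begin{remark}[Rougher initial data]
The pseudo-energy of \cite{ZZWX} is finite only for data in $L^2(\Gamma)$. If
$V_1$ and $V_2$ have the same trace space $\Lambda$ on $\Gamma$, the $H^1$
convergence extends to $h_i^0\in\Lambda'$. Indeed, \eqref{error} gives
$\eps_j^n=\theta\eps_i^{n-1}+p(2-pR_c)e_i^n$ with $\theta=pR_c-1\in(-1,1)$. Thus
the pair $\eps^n=(\eps_1^n,\eps_2^n)$ is advanced by $M=\theta P+K$, where $P$
swaps the components and $K$ is bounded from $(\Lambda')^2$ to $L^2(\Gamma)^2$.
By induction,
\[
\eps^n=(\theta P)^n\eps^0+\sum_{m=0}^{n-1}M^{n-1-m}K(\theta P)^m\eps^0.
\]
The powers of $M$ decay geometrically on $L^2(\Gamma)^2$ by the proof above. So
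$\eps^n\to0$ geometrically in $(\Lambda')^2$, and the Lax--Milgram bound
$\|e_i^n\|_{H^1}\le C\|\eps_i^{n-1}\|_{\Lambda'}$ completes the argument.
\end{remark}

The identity does not depend on the two parameters being equal. It is convenient
to write $r_i=1/p_i$.

\begin{theorem}[Convergence of two-sided Robin]\label{thm:two}
Let $r_1,r_2>0$. If $\beta_1,\beta_2<\infty$ and
\begin{equation}\label{triangle}
|r_1-r_2|\le R_c<r_1+r_2,
\end{equation}
then $T_i^n\to T_i$ geometrically in $H^1(\Omega_i)$ for all initial data in
$L^2(\Gamma)$. If \eqref{triangle} fails, there are a one-dimensional problem
with constant $\kappa_i$ and $c_i=0$, and initial data, for which the iterates do
not converge to the solution.
\end{theorem}

\begin{proof}
With $e,\phi$ as before, \eqref{error} reads
\begin{equation}\label{scalederror}
r_i\eps_i^{n-1}=e+r_i\phi,\qquad r_j\eps_j^n=e+(R_c-r_j)\phi.
\end{equation}
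The difference of squares is now
\[
\|r_i\eps_i^{n-1}\|^2-\|r_j\eps_j^n\|^2
=(r_1+r_2-R_c)\bigl((R_c+r_i-r_j)\|\phi\|^2+2a_i(e,e)\bigr).
\]
Under \eqref{triangle} the right side is nonnegative for both $i$. For an index
with $r_i\ge r_j$, it is at least a fixed positive multiple of
$\|r_i\eps_i^{n-1}\|^2$, by \eqref{cs} with $p=p_i$. So two steps form a strict
contraction, and \eqref{stab} applies.

For the converse, take $\Omega_1=(-1,0)$, $\Omega_2=(0,1)$, $c_i=0$ and constants
$\kappa_i=1/\xi_i$. The errors are affine, so $e=\xi_i\phi$ on $\Gamma$. By
\eqref{scalederror}, two steps multiply them by
\begin{equation}\label{rho}
\rho=\frac{\xi_1+R_c-r_2}{\xi_1+r_1}\cdot\frac{\xi_2+R_c-r_1}{\xi_2+r_2}.
\end{equation}
If $r_1+r_2\le R_c$, both factors are at least $1$. If $r_2>r_1+R_c$, then
$\rho\to(R_c-r_2)/r_1<-1$ as $\xi_1\to0$ and $\xi_2\to\infty$. The case
$r_1>r_2+R_c$ is symmetric.
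\end{proof}

In particular, the range $0<p<2/R_c$ in Theorem~\ref{thm:standard} cannot be
enlarged among positive parameters.

\subsection{Convergence via Fourier analysis}

From here on we use the Fourier setting of \cite{ZZWX}: $\Omega_1$ and $\Omega_2$
are the half-planes $x_1<0$ and $x_1>0$, and $\kappa_i>0$, $c_i\ge0$ are
constants. At a tangential frequency $k>0$, a bounded error is a multiple of
$\exp(-\lambda_i(k)|x_1|)$. Its trace and outward flux are therefore related by
$\hat e=\xi_i(k)\hat\phi$, where
\[
\lambda_i(k)=\sqrt{k^2+c_i/\kappa_i},\qquad
\xi_i(k)=\frac1{\kappa_i\lambda_i(k)}.
\]
By \eqref{scalederror}, the two-step convergence factor is again \eqref{rho},
with $\xi_i=\xi_i(k)$. If $r_1=r_2=r>R_c/2$, then $|\xi_i+R_c-r|<\xi_i+r$, so
$|\rho|<1$. This is \cite[Theorem~2.3]{ZZWX}.

\section{Scaled Robin transmission condition}\label{sec:scaled}

The \emph{scaled Robin} condition of \cite{ZZWX} takes $r_1=R_c+\xi_2(p)$ and
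$r_2=R_c+\xi_1(p)$ for some $p>0$. Then \eqref{rho} becomes
\begin{equation}\label{rhosr}
\rs(k,p)=\frac{\xi_1(k)-\xi_1(p)}{\xi_1(k)+\xi_2(p)+R_c}\cdot
\frac{\xi_2(k)-\xi_2(p)}{\xi_2(k)+\xi_1(p)+R_c},
\end{equation}
and the best parameter is the solution of
\begin{equation}\label{minmax}
\min_{p>0}\ \max_{\kmin\le k\le\kmax}|\rs(k,p)|.
\end{equation}
We set $\xi_i(\infty)=0$. Each $\xi_i$ is then continuous and strictly decreasing
on $(0,\infty]$, and \eqref{rhosr} makes sense for $k,p\in(0,\infty]$.

The following lemma takes the place of Theorem~3.2 and Lemmas~3.3 and~3.4 of
\cite{ZZWX}.

\begin{lemma}[Nested intervals]\label{lem:nested}
We have $0\le\rs(k,p)=\rs(p,k)<1$. Moreover, $\rs(k,p)$ strictly increases
whenever the interval with endpoints $k$ and $p$ is enlarged.
\end{lemma}

\begin{proof}
Exchanging $k$ and $p$ in \eqref{rhosr} negates both numerators and swaps the
denominators. So $\rs$ is symmetric, and we may assume $k\le p$. Each factor then
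has the form
\[
\frac{x-a}{x+b+R_c},\qquad x=\xi_i(k)\ge a=\xi_i(p)\ge0,\quad b=\xi_j(p)\ge0.
\]
This fraction lies in $[0,1)$. It strictly increases with $x$, strictly decreases
with $a$, and does not increase with $b$. Lowering $k$ raises $x$, and raising
$p$ lowers $a$ and $b$. Either change strictly increases both factors.
\end{proof}

\begin{theorem}[Optimization of scaled Robin]\label{thm:opt}
Let $R_c,\kappa_i>0$ and $c_i\ge0$ be constants, and let
$0<\kmin<\kmax\le\infty$. The equation
\begin{equation}\label{equi}
\rs(\kmin,p)=\rs(\kmax,p)
\end{equation}
has exactly one root $p^*\in(0,\infty)$, and $\kmin<p^*<\kmax$. This root is the
unique solution of \eqref{minmax}, and the optimal value $\rho^*<1$ is the common
value in \eqref{equi}.
\end{theorem}

\begin{proof}
Put $L(p)=\rs(\kmin,p)$ and $H(p)=\rs(\kmax,p)$. Each comparison below is an
inclusion of intervals in Lemma~\ref{lem:nested}.

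Moving $k$ away from $p$ increases $\rs$, so the inner maximum in \eqref{minmax}
is $\max\{L(p),H(p)\}$. We have $L<H$ for $p\le\kmin$ and $L>H$ for $p\ge\kmax$.
Between these points $L$ strictly increases and $H$ strictly decreases, so by
continuity they cross exactly once, at a point $p^*$. Finally, $H(p)>H(p^*)$ for
$p<p^*$, and $L(p)>L(p^*)$ for $p>p^*$.
\end{proof}

This is \cite[Theorem~3.5]{ZZWX}, extended to $\kmax=\infty$. The extension
supplies the limit under mesh refinement. Define
\begin{equation}\label{G}
G(p)=\rs(\infty,p)
=\frac1{(1+R_c\kappa_1\lambda_1(p))(1+R_c\kappa_2\lambda_2(p))},
\end{equation}
and let $C_p>\kmin$ be the unique positive root of $L(p)=G(p)$. The functions $L$
and $G$ are called $G_{\kmin}$ and $G_{\kmax}$ in \cite[Theorem~3.6]{ZZWX}, which
is contained in the next result.

\begin{theorem}[Mesh-independent asymptotics]\label{thm:asym}
Fix the constants $R_c,\kappa_i,\kmin>0$ and $c_i\ge0$, and let
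$\kmax=\pi/h>\kmin$. As $h\to0$,
\[
p^*=C_p+O(h),\qquad \rho^*=G(C_p)+O(h).
\]
Moreover, $\rho^*\le G(C_p)<G(\kmin)<1$ for every such $h$.
\end{theorem}

\begin{proof}
The expression $\xi_i(\pi/h)=h/(\kappa_i\sqrt{\pi^2+h^2c_i/\kappa_i})$ extends
smoothly through $h=0$. Hence $F(p,h)=L(p)-\rs(\pi/h,p)$ is smooth near
$(C_p,0)$, where it vanishes. We have $L'(C_p)\ge0$ by Lemma~\ref{lem:nested} and
$G'(C_p)<0$ by \eqref{G}, so $\partial_pF(C_p,0)>0$. The implicit function
theorem gives a root $C_p+O(h)$ of $F(\cdot,h)$, and this root is $p^*$ by
uniqueness. Then $\rho^*=L(p^*)=G(C_p)+O(h)$.

For the last claim, use the competitor $p=C_p$ in \eqref{minmax}. By
Theorem~\ref{thm:opt} with $\kmax=\infty$, its convergence factor is at most
$G(C_p)$ at every $k\ge\kmin$. Also, $G$ is strictly decreasing and less than
$1$.
\end{proof}

Without reaction terms, the optimum is a geometric mean, as it is for the Laplace
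equation with perfect contact \cite{Gander}.

\begin{theorem}[Closed form for $c_i=0$]\label{thm:closed}
In Theorem~\ref{thm:opt} let $c_1=c_2=0$, and put $\sigma=1/\kappa_1+1/\kappa_2$
and $s(k)=R_c+\sigma/k$. Then
\[
p^*=\frac{\sigma}{\sqrt{s(\kmin)s(\kmax)}-R_c},\qquad
C_p=\kmin+\sqrt{\kmin^2+\frac{\sigma\kmin}{R_c}}.
\]
\end{theorem}

\begin{proof}
Here $\xi_i(k)=1/(\kappa_ik)$. The product of the numerators in \eqref{rhosr} is
$(s(k)-s(p))^2/(\kappa_1\kappa_2\sigma^2)$. The product of the denominators
exceeds it by $s(k)s(p)$, as one sees by expanding (this factorization also
appears in the proof of \cite[Theorem~3.2]{ZZWX}). Thus
\[
\frac{\rs}{1-\rs}=\frac{t+t^{-1}-2}{\kappa_1\kappa_2\sigma^2},\qquad
t=\frac{s(k)}{s(p)}.
\]
The right side is unchanged by $t\mapsto1/t$, so \eqref{equi} holds when
$s(p)^2=s(\kmin)s(\kmax)$. Solving for $p$ gives $p^*$, by uniqueness. Taking
$\kmax=\infty$ and rationalizing the denominator gives $C_p$.
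\end{proof}

\begin{remark}
With $\kmax=\pi/h$, this $p^*$ agrees with the closed form in
\cite[Theorem~3.7]{ZZWX}. The limit printed in that theorem omits the factor
$\kmin$ in the term $\sigma\kmin/R_c$. The value above is the one used in
\cite[Remark~3.9]{ZZWX}.
\end{remark}

\section{Conclusion}\label{sec:concl}

For two bounded subdomains, the identity \eqref{identity} shows directly why the
TCR helps. Each step dissipates the interface flux as well as the subdomain
energy, and together these control the Robin data wherever \eqref{trace} holds.
For two half-planes, monotonicity under inclusion of intervals reduces the scaled
Robin optimization to the crossing of two monotone curves. The results of
Section~\ref{sec:scaled}, like those they reprove, concern the Fourier
convergence factor. We make no claim that $p^*$ is optimal on other geometries.

\end{document}
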